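# A SHORT PROOF OF VISCOSITY CONVERGENCE FOR AN EQUILIBRIUM PROBLEM AND A NONEXPANSIVE MAPPING IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Iemoto and Takahashi. The theorem concerns a viscosity iteration for a monotone equilibrium problem, under the usual continuity and convexity conditions, and a nonexpansive mapping, when the two have a common solution. The viscosity weights tend to zero and have divergent sum, the relaxation weights eventually stay away from 0 and 1, and the resolvent parameters stay away from 0. One inequality shows that each step either contracts the distance to the limit or lands in a fixed ball that contains no solution. The proof needs no prior bound on the iterates, no asymptotic regularity and no auxiliary lemma on real sequences.

2020 Mathematics Subject Classification: Primary 47J25, Secondary 47H09, 47H05

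Key words and phrases: Viscosity approximation, Equilibrium problem, Nonexpansive mapping, Strong convergence, Convex minimization

## 1. Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subset H$ and a function $T:C\times C\to\mathbf R$. The associated equilibrium problem asks for a point of

$$EP(T)=\{w\in C: T(w,y)\ge 0\text{ for all }y\in C\}.$$

Convex minimization and monotone variational inequalities are special cases; see Blum and Oettli [3] and Combettes and Hirstoaga [5].

Consider also a nonexpansive mapping $S:C\to H$, meaning that $\|Sx-Sy\|\le\|x-y\|$ on $C$, and write $F(S)$ for its fixed point set. Halpern [7] and Wittmann [18] approximated fixed points in norm by pulling each iterate slightly towards an anchor. Moudafi's viscosity method [13] replaces the anchor by a contraction $f$, and Takahashi and Takahashi [17] adapted that method to the set

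$$\Omega=F(S)\cap EP(T).$$

Iemoto and Takahashi [9] studied the following relaxed scheme, started at any $x_1\in H$:

$$\begin{cases}u_n\in C,\quad T(u_n,y)+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\[2mm] x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\bigl(\beta_nSu_n+(1-\beta_n)x_n\bigr).\end{cases}\tag{1}$$

Here $\alpha_n,\beta_n\in[0,1]$, and

$$\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad 0<\liminf_{n\to\infty}\beta_n\le\limsup_{n\to\infty}\beta_n<1,\qquad\inf_n r_n>0.\tag{2}$$

**Theorem 1.1** (Iemoto and Takahashi [9, Theorem 3.1]). *Suppose that $T$ satisfies conditions* (A1)–(A4) *of Section 2, that $S:C\to H$ is nonexpansive, that $\Omega\ne\emptyset$ and that $f:H\to H$ is a contraction. If* (2) *holds and $|r_{n+1}-r_n|\to0$, then the sequence $\{x_n\}$ in* (1) *converges in norm to the point $z$ with $z=P_\Omega f(z)$.*

The original proof compares consecutive resolvents and applies Suzuki's lemma [16] to obtain $x_{n+1}-x_n\to0$. It ends with a recursion of the type treated by Xu [19].

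The shortest approach known to us is based on Maingé's method [11]. With $s_n=\|x_n-z\|^2$, it has four parts:

1. Prove by induction that the iterates are bounded.
2. Use that bound to control the residuals by $s_n-s_{n+1}+O(\alpha_n)$.
3. Derive a recursion for $s_n$ of Xu's type.
4. Treat separately the case where $s_n$ is eventually nonincreasing and the case where it is not, using weak cluster points and Xu's lemma.

The scalar argument in the last part is often packaged as the lemma of Saejung and Yotkaew [14]. For this approach see Aoyama and Kohsaka [1], Khatibzadeh and Mohebbi [10, Theorem 2.3] and, for a recent scheme with equilibrium constraints, Sulaver [15, Theorem 4.3]. A variant, which we recall from work on split feasibility problems such as [20], avoids the two cases by moving the residual, divided by $\alpha_n$, into the error term. It still uses boundedness and Xu's lemma. Hirstoaga [8] gave earlier selection theorems for quasi-nonexpansive operators, with applications to equilibrium problems.

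In this paper we prove Theorem 1.1 from a single inequality, (5) below. The idea of examining only the unfavourable steps is Maingé's. We change the test: a step is unfavourable when it fails to reduce $s_n$ by the factor $1-\kappa\alpha_n$, where $1-\kappa$ is the contraction constant of $f$. At such a step, the inequality itself bounds the new iterate and makes the residuals small. At every other step, the required decay holds by definition. Thus part 1 disappears, parts 2 and 3 become one computation, and the scalar argument in part 4 becomes a one-line induction.

The condition $|r_{n+1}-r_n|\to0$ is not used. The methods just described also dispense with it, so the contribution here is the proof and not the weaker hypothesis.

## 2. Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. If $K\subset H$ is nonempty, closed and convex, the nearest point mapping $P_K$ is nonexpansive and satisfies $\langle x-P_Kx,w-P_Kx\rangle\le0$ for $w\in K$. Apart from this, we use only the following textbook facts:

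- Banach's contraction principle;
- weak compactness and weak sequential compactness of closed balls;
- weak closedness of closed convex sets, and hence weak lower semicontinuity of lower semicontinuous convex functions;
- separation of a point from a convex set in $\mathbf R^m$.

The conditions on $T$ are the following, for all $x,y,v\in C$:

- (A1) $T(x,x)=0$;
- (A2) $T(x,y)+T(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}T(tv+(1-t)x,y)\le T(x,y)$;
- (A4) the function $T(x,\cdot)$ is convex and lower semicontinuous.

They are in force throughout this section, and $S:C\to H$ is nonexpansive. The three lemmas below are classical. We prove them so that no part of the argument rests on a citation. The first is Minty's device [12]; see also [3].

**Lemma 2.1.** *For $w\in C$ and $p\in H$, the following are equivalent:*

(i) *$T(w,y)+\langle y-w,p\rangle\ge0$ for all $y\in C$;*

(ii) *$T(y,w)\le\langle y-w,p\rangle$ for all $y\in C$.*

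*Proof.* By (A2), (i) implies (ii). Assume (ii), and put $y_t=ty+(1-t)w$ for $y\in C$ and $0<t\le1$. By (A1) and (A4),

$$0\le tT(y_t,y)+(1-t)T(y_t,w)\le t\bigl(T(y_t,y)+(1-t)\langle y-w,p\rangle\bigr).$$

Divide by $t$ and apply (A3). $\square$

The second lemma contains Browder's demiclosedness principle [4]. Its proof uses the known description of $F(S)$ by half-spaces; compare [2].

**Lemma 2.2.** *The set $\Omega$ is closed and convex. If $v_k\in C$, $v_k\rightharpoonup w$, $Sv_k-v_k\to0$ and $\limsup_kT(y,v_k)\le0$ for every $y\in C$, then $w\in\Omega$.*

*Proof.* The function $h(y,w)=\|Sy-w\|^2-\|y-w\|^2$ is continuous and affine in $w$. A point $w\in C$ is fixed by $S$ exactly when $h(y,w)\le0$ for all $y\in C$: use nonexpansiveness in one direction and $y=w$ in the other. With Lemma 2.1 for $p=0$, this gives

$$\Omega=\{w\in C: T(y,w)\le0\text{ and }h(y,w)\le0\text{ for all }y\in C\},$$

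which is closed and convex.

The weak limit $w$ of $\{v_k\}$ lies in $C$, and $T(y,w)\le0$ by (A4). Since $\{v_k\}$ is bounded and $\|Sy-v_k\|\le\|y-v_k\|+\|Sv_k-v_k\|$, we also have $h(y,w)=\lim_kh(y,v_k)\le0$. $\square$

The third lemma is a case of the existence theorem in [3], proved with the separation argument of Fan, Glicksberg and Hoffman [6]. It serves only to show that (1) defines a sequence and plays no part in the convergence argument.

**Lemma 2.3.** *Suppose that $EP(T)\neq\emptyset$. For $x\in H$ and $r>0$, exactly one $u\in C$ satisfies $rT(u,y)+\langle y-u,u-x\rangle\ge0$ for all $y\in C$.*

*Proof.* If $u$ and $u'$ are solutions, test each against the other and add. Then (A2) gives $\|u-u'\|^2\le0$.

For existence, put $g_y(u)=rT(y,u)+\langle u-y,u-x\rangle$. By Lemma 2.1, we need $u\in C$ with $g_y(u)\le0$ for all $y\in C$. The sets $K(y,\delta)=\{u\in C:g_y(u)\le\delta\}$, for $y\in C$ and $\delta>0$, are closed and convex. They are bounded when $y\in EP(T)$. By weak compactness, it suffices to show that any $K(y_1,\delta),\dots,K(y_m,\delta)$ have a common point.

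If they do not, then $(\delta,\dots,\delta)$ lies outside the convex set

$$\{\xi\in\mathbf R^m:\text{some }u\in C\text{ satisfies }g_{y_i}(u)\le\xi_i\text{ for all }i\}.$$

This set is stable under increasing coordinates. Separation therefore gives $t_i\ge0$ with $\sum_it_i=1$ and $\sum_it_ig_{y_i}\ge\delta$ on $C$. But at $u=\sum_jt_jy_j$, (A4) and (A2) give

$$\sum_it_ig_{y_i}(u)=r\sum_it_iT(y_i,u)\le r\sum_{i,j}t_it_jT(y_i,y_j)\le0,$$

a contradiction. $\square$

## 3. Main theorem

The following statement contains Theorem 1.1.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Suppose that $T:C\times C\to\mathbf R$ satisfies* (A1)–(A4)*, that $S:C\to H$ is nonexpansive, that $\Omega=F(S)\cap EP(T)\ne\emptyset$ and that $f:H\to H$ is a contraction. Let $\alpha_n,\beta_n\in[0,1]$ and $r_n$ satisfy* (2)*. Then, for every $x_1\in H$, the sequence $\{x_n\}$ defined by* (1) *converges in norm to the unique point $z\in\Omega$ with $z=P_\Omega f(z)$.*

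*Proof.* Let $\rho\in[0,1)$ be a Lipschitz constant of $f$. By Lemma 2.2, $P_\Omega f$ is a well-defined contraction, so it has a unique fixed point $z$. Writing $q=f(z)-z$, we have

$$\langle q,w-z\rangle\le0\quad\text{for all }w\in\Omega.\tag{3}$$

Put $\kappa=1-\rho$, $s_n=\|x_n-z\|^2$, $\lambda_n=(1-\alpha_n)\beta_n$ and $\mu_n=(1-\alpha_n)(1-\beta_n)$. Then $x_{n+1}$ is the convex combination $\alpha_nf(x_n)+\lambda_nSu_n+\mu_nx_n$.

*Step 1: one inequality.* Since $T(u_n,z)\le-T(z,u_n)\le0$, taking $y=z$ in (1) gives $\langle z-u_n,u_n-x_n\rangle\ge0$. Hence

$$\|Su_n-z\|^2\le\|u_n-z\|^2\le s_n-\|u_n-x_n\|^2.\tag{4}$$

Using $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, together with $\|f(x_n)-f(z)\|\le\rho\|x_n-z\|$ and (4), we get

$$\begin{aligned}2\langle f(x_n)-z,x_{n+1}-z\rangle&\le\rho(s_n+s_{n+1})+2\langle q,x_{n+1}-z\rangle,\\ 2\langle Su_n-z,x_{n+1}-z\rangle&\le s_n+s_{n+1}-\|u_n-x_n\|^2-\|Su_n-x_{n+1}\|^2,\\ 2\langle x_n-z,x_{n+1}-z\rangle&=s_n+s_{n+1}-\|x_n-x_{n+1}\|^2.\end{aligned}$$

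Add these with weights $\alpha_n,\lambda_n,\mu_n$. The left sides sum to $2s_{n+1}$, and $\rho\alpha_n+\lambda_n+\mu_n=1-\kappa\alpha_n$. Therefore

$$(1+\kappa\alpha_n)s_{n+1}+D_n\le(1-\kappa\alpha_n)s_n+2\alpha_n\langle q,x_{n+1}-z\rangle,\tag{5}$$

where

$$D_n=\lambda_n\|u_n-x_n\|^2+\lambda_n\|Su_n-x_{n+1}\|^2+\mu_n\|x_n-x_{n+1}\|^2.$$

*Step 2: for each $\varepsilon>0$, all sufficiently large $n$ satisfy*

$$s_{n+1}\le\max\{\varepsilon,(1-\kappa\alpha_n)s_n\}.\tag{6}$$

Suppose that (6) fails on an infinite set $J$ of indices. For $n\in J$ we have $s_{n+1}>(1-\kappa\alpha_n)s_n$, so (5) forces $\alpha_n>0$ and

$$\kappa\|x_{n+1}-z\|^2+\frac{D_n}{\alpha_n}<2\langle q,x_{n+1}-z\rangle.\tag{7}$$

By the Cauchy–Schwarz inequality, $\|x_{n+1}-z\|\le2\|q\|/\kappa$, and then $D_n\le4\|q\|^2\alpha_n/\kappa$. After shrinking $J$, we may assume that $x_{n+1}\rightharpoonup w$ along $J$. All limits in the rest of this step are taken along $J$.

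By (2), $D_n\to0$ while $\lambda_n$ and $\mu_n$ are eventually bounded away from zero. So the four points $u_n$, $x_n$, $x_{n+1}$, $Su_n$ have mutual distances tending to zero. In particular, $u_n\rightharpoonup w$ and $Su_n-u_n\to0$. Also, by (A2), (1) and $\inf_nr_n>0$,

$$T(y,u_n)\le\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\to0\quad\text{for every }y\in C.$$

Lemma 2.2 gives $w\in\Omega$. But $s_{n+1}>\varepsilon$ on $J$, so (7) yields $2\langle q,w-z\rangle\ge\kappa\varepsilon>0$. This contradicts (3).

*Step 3: conclusion.* If (6) holds for $n\ge N$, then by induction

$$s_{n+1}\le\max\Bigl\{\varepsilon,\ s_N\prod_{k=N}^n(1-\kappa\alpha_k)\Bigr\}\quad\text{for }n\ge N.$$

The product tends to zero because $\sum_k\alpha_k=\infty$. Thus $\limsup_ns_n\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to z$. $\square$

**Remark 3.1.** Inequality (7) places $x_{n+1}$ in the open ball with centre $z+q/\kappa$ and radius $\|q\|/\kappa$. By (3), this ball misses $\Omega$, and its closure meets $\Omega$ only at $z$. So each step either reduces $s_n$ by the factor $1-\kappa\alpha_n$ or lands in this ball with $D_n=O(\alpha_n)$. This is why no prior bound on $\{x_n\}$ is needed.

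**Remark 3.2.** The estimate for the term containing $f$ in Step 1 is standard and also occurs at the end of the proof in [9]. Here $Su_n$ and $x_n$ are paired with the same vector $x_{n+1}-z$, which produces all the residuals in the same computation.

As in [9], two special cases follow at once. In both, $C$ is a nonempty closed convex subset of $H$, $f:H\to H$ is a contraction, $x_1\in H$ is arbitrary, and the parameters are as in Theorem 3.1.

**Corollary 3.1.** *If $S:C\to H$ is nonexpansive and $F(S)\ne\emptyset$, then the iteration*

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\bigl(\beta_nSP_Cx_n+(1-\beta_n)x_n\bigr)$$

*converges in norm to the fixed point of $P_{F(S)}f$.*

*Proof.* For $T=0$ we have $EP(T)=C$ and $u_n=P_Cx_n$. Apply Theorem 3.1. $\square$

**Corollary 3.2.** *If $T$ satisfies* (A1)–(A4) *and $EP(T)\ne\emptyset$, then the iteration* (1)*, with $Su_n$ replaced by $u_n$, converges in norm to the fixed point of $P_{EP(T)}f$.*

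*Proof.* Apply Theorem 3.1 to the identity mapping of $C$. $\square$

## 4. Applications

The result on convex minimization in [9, Theorem 4.1] also follows, with no condition on $r_{n+1}-r_n$.

**Theorem 4.1.** *Let $C\subset H$ be nonempty, closed and convex, and let $g:C\to\mathbf R$ be a lower semicontinuous convex function whose set $M$ of minimizers is nonempty. Let $f:H\to H$ be a contraction, and let $\alpha_n,\beta_n\in[0,1]$ and $r_n$ satisfy* (2)*. For every $x_1\in H$, the sequence $\{x_n\}$ given by*

$$\begin{cases}u_n=\operatorname*{argmin}\limits_{y\in C}\Bigl\{g(y)+\dfrac1{2r_n}\|y-x_n\|^2\Bigr\},\\[2mm] x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\bigl(\beta_nu_n+(1-\beta_n)x_n\bigr)\end{cases}$$

*converges in norm to the fixed point of $P_Mf$.*

*Proof.* The function $T(x,y)=g(y)-g(x)$ satisfies (A1)–(A4), with (A3) following from the lower semicontinuity of $g$. Moreover, $EP(T)=M$. For this $T$, the inequality defining $u_n$ in (1) can be rewritten as

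$$g(y)+\frac{\|y-x_n\|^2}{2r_n}\ge g(u_n)+\frac{\|u_n-x_n\|^2}{2r_n}+\frac{\|y-u_n\|^2}{2r_n}\quad\text{for all }y\in C.$$

Its solution, which exists by Lemma 2.3, is therefore the unique minimizer in the statement. Corollary 3.2 now applies. $\square$
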